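\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asu}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\he}{\widehat\eta}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title{Optimal Approximation of the Target Likelihood in Smooth Dynamic Nonlinear Panels with Two-Way Heterogeneities}
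\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood corrections for the incidental parameter problem aim at an infeasible target likelihood. For dynamic nonlinear panels with individual and time effects in intercepts and slopes, Leng, Mao and Sun state a uniform error of $\oP((NT)^{-1/2})$ when $N$ and $T$ are proportional. We find the smallest attainable error. We assume a correctly specified and uniformly identified model with a smooth likelihood, moments of all orders, faster than polynomial mixing, regular pseudo-true values, and regressors that are exogenous or functions of past outcomes. If each of $N$ and $T$ is bounded by a power of the other, a new corrected likelihood approximates the target and its derivatives uniformly at the rate $\sqrt{N+T}/(NT)$. In proportional panels this is $(NT)^{-3/4}$, and a closed-form correction suffices. A local minimax bound shows that the rate cannot be improved, and that our correction attains the exact asymptotic risk for likelihood values and likelihood ratios. An example shows that the earlier correction does not have the uniform accuracy stated for it.

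\medskip
\noindent\textbf{Keywords:} incidental parameter problem; target likelihood; two-way fixed effects; minimax risk

\noindent\textbf{JEL Classification:} C13, C23
\end{abstract}

\section{Introduction}

Empirical work with panel data often lets both the level of an outcome and its response to covariates differ across individuals and over time. A dynamic probit for labor force participation, for instance, may carry an individual effect and a time effect in the intercept and in each slope. Estimating so many effects distorts the profile likelihood of the common parameter $\theta$. Likelihood corrections try to recover the \emph{target likelihood} $l(\theta)$, the average log-likelihood with the effects set to their pseudo-true values given $\theta$. The target is free of the distortion, but it depends on the unknown true parameters.

Leng, Mao and Sun (2023), henceforth LMS, propose a corrected likelihood $L$ for these models. Their main result, Theorem 1, states that
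\begin{equation}\label{eq:LMS}
\sup_{\theta\in\Theta}|L(\theta)-l(\theta)|=\oP\big((NT)^{-1/2}\big)\qquad\text{when } N/T\to\kappa\in(0,\infty).
\end{equation}
We ask how small this error can be made by any feasible function, and what happens when $N$ and $T$ are not comparable.

\emph{Literature Review.} The incidental parameter problem goes back to Neyman and Scott (1948). Pace and Salvan (2006) interpret adjusted profile likelihoods as estimates of the target. For panels with individual effects, Bester and Hansen (2009) and Arellano and Hahn (2016) give first-order likelihood corrections, and Dhaene and Sun (2021) give a second-order one. For two-way effects, Fern\'andez-Val and Weidner (2016) correct the estimator, while Jochmans and Otsu (2019) and LMS correct the likelihood. Yan et al.\ (2026) construct bias-reducing priors for concave two-way models with proportional $N$ and $T$. Their expansion around the target holds near the true value, with a remainder of the order in \eqref{eq:LMS}.

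Bias of higher order can be removed from estimators and estimating equations by the jackknife (Dhaene and Jochmans, 2015; Higgins, 2026) or by higher-order orthogonalization (Bonhomme, Jochmans and Weidner, 2024). Closest to our question is the work of Hahn, Liao, Menzel and Vuong (2026). In proportional panels with individual or group effects, they show that the corrected maximized likelihood retains a random quadratic term, of the order that appears below. We know of no earlier lower bound for approximating the target, and of no two-way correction shown to reach this order uniformly in $\theta$.

\emph{This paper.} Our results hold under Assumption \ref{asu}, which allows each of $N$ and $T$ to grow like any fixed power of the other. Theorem \ref{thm:rate} gives corrected likelihoods $L_k$ such that, for a large enough fixed $k$,
\[
\sup_{\theta\in\Theta}|L_k(\theta)-l(\theta)|=\OP\Big(\frac{\sqrt{N+T}}{NT}\Big),
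\]
and likewise for each derivative. This is smaller than $(NT)^{-1/2}$ by a factor of order $\min(N,T)^{-1/2}$. Theorem \ref{thm:risk} gives the asymptotic mean squared error of likelihood values and ratios. Theorem \ref{thm:lower} shows that no statistic has a smaller local minimax risk. The bound applies to each model satisfying the assumption. We do not require a concave likelihood.

Assumption \ref{asu} is weaker than that of LMS on the shape of the panel. It is stronger on smoothness, moments, mixing and identification. A new construction is needed even under these stronger conditions: Example \ref{ex:LMS} is a Gaussian regression in which \eqref{eq:LMS} fails for the LMS correction. We also require that the model determine the law of the predetermined regressors. Example \ref{ex:feedback} shows that, if this law is unrestricted, no statistic achieves even the rate in \eqref{eq:LMS} uniformly over such laws.

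We borrow three ideas. Evaluating the likelihood along an estimated least favorable curve is due to Severini and Wong (1992) and Severini (1998). Bias reduction by the iterated bootstrap is due to Hall and Martin (1988), and Koltchinskii (2022) studies it in high dimensions. The lower bound adapts the van Trees argument (Gill and Levit, 1995) to a target that depends on the data. Its Gaussian prototype is the estimation of a loss (Johnstone, 1988).

Section \ref{sec:model} defines the model and the target. Section \ref{sec:main} gives the corrections and the theorems, and Section \ref{sec:final} concludes. Appendix \ref{app:tech} discusses the assumption, Appendix \ref{app:rel} contains the two examples, and Appendix \ref{app:proofs} contains the proofs.

\emph{Notation.} Put $n:=NT$ and $m:=\min(N,T)$. A pair $e=(i,t)$ is a \emph{cell}. An \emph{array} $h=(h_e)$ is stacked as a column vector. It has Euclidean norm $|h|$ and mean $\bar h$, and we put $\|h\|_n:=|h|/\sqrt n$ and $\|h\|_\infty:=\max_e|h_e|$. Vectors in $\mathbb R^K$ are identified with constant arrays. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_S$ the largest absolute row or column sum, so that $\|\cdot\|\le\|\cdot\|_S$. Inverses are Moore--Penrose inverses. The positive constants $c$ and $C$ do not depend on $N$ or $T$.

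\section{The Target Likelihood in Heterogeneous Parameter Models}\label{sec:model}

\subsection{Model and Estimation}

We observe $w_{it}=(Y_{it},X_{it})$. As in LMS, we condition on the effects, the initial values and the strictly exogenous variables. The regressor $X_{it}$ is a known function of the last two and of $Y_{i1},\dots,Y_{i,t-1}$. The outcomes have joint density
\[
\prod_{i,t}f(Y_{it}\mid X_{it},\eta_{it}),\qquad \eta_{it}=\theta+\alpha_i+\gamma_t\in\mathbb R^K,\qquad \sum_i\alpha_i=\sum_t\gamma_t=0,
\]
where $f$ is known and positive. Individuals are therefore independent. We write $\E_\eta$ for expectation under this density. The true array is $\eta^0$, and $\theta_0=\bar\eta^0$ does not depend on $N$ or $T$.

We let $\alpha_i\in\mathcal S_\alpha$ and $\gamma_t\in\mathcal S_\gamma$, for known nonzero subspaces of $\mathbb R^K$. If both equal $\mathbb R^K$, every coefficient has two-way effects. Smaller subspaces allow homogeneous or one-way coefficients. Let $\A$ be the resulting space of arrays $\eta$, and let $\A_0:=\{h\in\A:\bar h=0\}$. The number of incidental parameters is
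\[
d:=\dim\A_0=(N-1)\dim\mathcal S_\alpha+(T-1)\dim\mathcal S_\gamma\asymp N+T\asymp n/m .
\]
Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\A$ and $\A_0$. They combine individual, time and overall means, so their norms $\|\cdot\|_S$ are bounded and their entries are $O(1/m)$.

Put $\ell_e(v):=\log f(Y_e\mid X_e,v)$ and
\[
\ell(\beta):=\frac1n\sum_e\ell_e(\beta_e),\qquad s(\beta):=(\partial_v\ell_e(\beta_e))_e,\qquad D(\beta):=\operatorname{diag}\{\partial_{vv'}\ell_e(\beta_e)\}.
\]
The maximum likelihood estimator $\he$ is a measurable maximizer of $\ell$ over $\mathcal H:=\{\beta\in\A:\|\beta\|_\infty\le R\}$, where $R$ is a constant.

\subsection{Incidental Parameter Problem}

Define the pseudo-true array and the associated likelihood by
\begin{equation}\label{eq:target}
\Psi(\theta,\eta):=\arg\max\{\E_\eta\ell(\beta):\beta\in\mathcal H,\ \bar\beta=\theta\},\qquad l(\theta;\eta):=\ell(\Psi(\theta,\eta)).
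\end{equation}
The target of LMS is $l(\theta):=l(\theta;\eta^0)$. The profile likelihood $\widehat l(\theta)$ replaces $\E_\eta\ell$ by $\ell$ in \eqref{eq:target}. It exceeds the target by a term that is typically of order $d/n$.

LMS estimate this term from sample autocovariances of the cell scores. When $\theta\ne\theta_0$, however, these scores have means that vary across cells, and sample autocovariances confuse this variation with noise. We start instead from $l(\theta;\he)$, which uses the fitted model to compute the pseudo-true array.

\section{Bias Correction and Asymptotic Theory}\label{sec:main}

For given $\theta$ and $\eta$, write $\Psi=\Psi(\theta,\eta)$ and
\[
z:=\Pi s(\eta),\qquad \I:=\E_\eta[zz'],\qquad H:=-\Pi_0\E_\eta[D(\Psi)]\Pi_0,\qquad G:=\Pi_0\E_\eta[s(\Psi)z'].
\]
The closed-form corrected likelihood is
\begin{equation}\label{eq:closed}
L^{\rm c}(\theta):=l(\theta;\he)-\frac1{2NT}\tr\big[H^{-1}G\I^{-1}G'\big]\Big|_{\eta=\he}.
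\end{equation}
It involves no lag truncation.

Very unequal $N$ and $T$ call for corrections of higher order. Fix any sequence $r_n\to0$ with $r_n\ge m^{-1/4}$, and let $\mathcal E_\eta:=\{\|\he-\eta\|_\infty\le r_n\}$. For a nonrandom function $\varphi$ of $\eta$, define
\[
b(\theta,\eta):=\E_\eta\big[\{l(\theta;\he)-l(\theta;\eta)\}1_{\mathcal E_\eta}\big],\qquad
(\B\varphi)(\eta):=\E_\eta\big[\{\varphi(\he)-\varphi(\eta)\}1_{\mathcal E_\eta}\big].
\]
These are parametric bootstrap expectations and hence known functions. For $k\ge1$, put
\begin{equation}\label{eq:Lk}
L_k(\theta):=l(\theta;\he)-B_k(\theta,\he),\qquad B_k(\theta,\cdot):=\sum_{j=0}^{k-1}(-\B)^jb(\theta,\cdot).
\end{equation}
Under the assumption below, all these objects exist near $\eta^0$. Elsewhere we set $\Psi=\theta$ if it is undefined. A correction term in \eqref{eq:closed} or \eqref{eq:Lk} is replaced by zero if it is undefined or exceeds one in absolute value.

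Let $\U_r:=\{\eta\in\A:\|\eta-\eta^0\|_\infty<r\}$.

\begin{asu}\label{asu}
For a fixed $r_0>0$, we have $\|\eta^0\|_\infty\le R-2r_0$, and the fixed compact set $\Theta$ contains the ball of radius $r_0$ around $\theta_0$. The following hold uniformly over large $N,T$ and over $\eta\in\U:=\U_{r_0}$.
\begin{itemize}
\item[(i)] $m\to\infty$, and $n\le m^{a_0}$ for some constant $a_0$.
\item[(ii)] $\ell_e$ is infinitely differentiable. For each $p$, its derivatives of orders $0,\dots,p$ are bounded on $\{|v|\le7R\}$ by a function $g_p(w_e)$, and $\max_e\E_\eta g_p(w_e)^q\le C_{p,q}$ for every $q$.
\item[(iii)] Under $\eta$, the strong mixing coefficients of $(w_{it})_t$ satisfy $\max_ia_i(j)\le C_qj^{-q}$ for all $j\ge1$ and every $q$.
\item[(iv)] $\E_\eta[\ell(\eta)-\ell(\beta)]\ge c\|\beta-\eta\|_n^2$ for all $\beta\in\A$ with $\|\beta\|_\infty\le7R$.
\item[(v)] For $\theta$ in a fixed open set $\Theta^+\supset\Theta$, the maximizer $\Psi(\theta,\eta)$ is unique, $\|\Psi(\theta,\eta)\|_\infty<R$, and $H\succeq c\Pi_0$.
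\end{itemize}
\end{asu}

\begin{theorem}\label{thm:rate}
Under Assumption \ref{asu}, for every fixed $k\ge1$, the function $L_k$ is smooth with probability tending to one. For every multi-index $\nu$, including $\nu=0$,
\[
\sup_{\theta\in\Theta}\big|\partial^\nu_\theta\{L_k(\theta)-l(\theta)\}\big|=\OP\Big(\frac{\sqrt{N+T}}{NT}+\frac1{m^{k+1}}\Big).
\]
The second term can be dropped if $\max(N,T)=O(m^{2k})$. The statements for $k=1$ also hold for $L^{\rm c}$.
\end{theorem}

By Assumption \ref{asu}(i), the second term is negligible for some fixed $k$. When $N/T\to\kappa\in(0,\infty)$, the closed form \eqref{eq:closed} has error $\OP((NT)^{-3/4})$.

To describe the error exactly, consider a fixed finite linear combination $\lambda(L):=\sum_jc_jL(\theta_j)$ with $\theta_j\in\Theta$. Examples are a likelihood value and a log-likelihood ratio. With $\Psi_j,G_j,H_j$ evaluated at $\theta_j$, put
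\begin{gather}
u:=\sum_jc_jG_j'H_j^{-1}s(\Psi_j),\qquad \J:=\E_\eta[uz'],\qquad \K:=\E_\eta[uu'],\label{eq:u}\\
V_\lambda(\eta):=\tr[\I^{-1}\K]-\tfrac12\tr[(\I^{-1}\J)^2].\label{eq:V}
\end{gather}

\begin{theorem}\label{thm:risk}
Let Assumption \ref{asu} hold and let $\max(N,T)=o(m^{2k})$. Then, uniformly over $\eta\in\U_{r_0/2}$, we have $V_\lambda(\eta)=O(d)$ and
\[
n^2\,\E_\eta\big[\lambda(L_k)-\lambda(l(\cdot\,;\eta))\big]^2=V_\lambda(\eta)+o(d).
\]
Along any sequence of such $\eta$ with $\liminf V_\lambda(\eta)/d>0$,
\[
\frac{n\{\lambda(L_k)-\lambda(l(\cdot\,;\eta))\}}{\sqrt{V_\lambda(\eta)}}\overset{\mathbb D}{\longrightarrow}\mathcal N(0,1).
\]
For $\lambda(L)=L(\theta_0)$ we have $V_\lambda(\eta^0)=d/2$. The statements for $k=1$ also hold for $L^{\rm c}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{asu} hold, and let $\varepsilon_n\to0$ with $m\varepsilon_n^2\to\infty$. Then
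\[
\inf_{\widehat F}\ \sup_{\eta\in\U_{\varepsilon_n}}n^2\,\E_\eta\big[\widehat F-\lambda(l(\cdot\,;\eta))\big]^2=V_\lambda(\eta^0)+o(d),
\]
where the infimum is over all statistics. If $\max(N,T)=o(m^{2k})$, then $\lambda(L_k)$ attains this risk up to $o(d)$. Moreover, no statistic satisfies $\widehat F-l(\theta_0;\eta)=\oP(\sqrt{N+T}/(NT))$ uniformly over $\eta\in\U_{\varepsilon_n}$.
\end{theorem}

Thus, when all $K$ coefficients have two-way effects, the local minimax root mean squared error at $\theta_0$ is asymptotically $\sqrt{K(N+T)/2}\,/(NT)$.

Since Theorem \ref{thm:rate} covers derivatives, it carries over to inference. Let $\widehat\theta_k$ and $\widetilde\theta$ maximize $L_k$ and $l$ over $\Theta$, and put $\Omega:=-\E_{\eta^0}\partial_{\theta\theta'}l(\theta_0)$.

\begin{corollary}\label{cor}
Let Assumption \ref{asu} hold and let $\max(N,T)=o(m^{2k+1})$. Then
\[
\widehat\theta_k-\widetilde\theta=\OP\Big(\frac{\sqrt{N+T}}{NT}+\frac1{m^{k+1}}\Big),\qquad
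\sqrt{NT}\,\Omega^{1/2}(\widehat\theta_k-\theta_0)\overset{\mathbb D}{\longrightarrow}\mathcal N(0,\mathbb I_K).
\]
Suppose that $\theta_0$ satisfies $K_0$ continuously differentiable restrictions whose Jacobian has full row rank at $\theta_0$. Then the likelihood-ratio, Lagrange-multiplier and Wald statistics computed from $NT\,L_k$ converge in distribution to $\chi^2(K_0)$. The statements for $k=1$ also hold for $L^{\rm c}$.
\end{corollary}

\section{Final Remarks}\label{sec:final}

Under Assumption \ref{asu}, the error from not knowing the effects has two parts. Its mean can be reduced to any power of $1/\min(N,T)$. Its fluctuation, of order $\sqrt{N+T}/(NT)$, cannot be removed, and \eqref{eq:V} gives its minimax size.

We have not sought the weakest smoothness, moment and mixing conditions, and we do not cover panels in which one dimension exceeds every power of the other. The results are asymptotic and treat expectations under the fitted model as exact. The cost of the nested bootstrap and the finite-sample behavior of the corrections remain to be studied.

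\appendix
\section*{Appendix}

\section{Technical Details}\label{app:tech}

Parts (ii) and (iii) of Assumption \ref{asu} extend the smoothness, moment and mixing conditions of LMS to all orders. They do not require stationarity. Part (iv) is a quantitative identification condition. Part (v) corresponds to the conditions of LMS on the pseudo-true effects and their Hessian. The conditions are imposed on a neighborhood of $\eta^0$ because both the bootstrap and the minimax risk involve nearby parameter values. The next lemma verifies them in a leading case.

\begin{lemma}\label{lem:binary}
Let $Y_{it}=1\{X_{it}'\eta_{it}+\epsilon_{it}>0\}$ with independent standard logistic or standard normal errors, where $X_{it}=(Y_{i,t-1},Z_{it}')'$ and $Z_{it}$ is bounded and strictly exogenous. Suppose that $\sup_{N,T}\|\eta^0\|_\infty<R$ and that $\sum_e\E_{\eta^0}(X_e'h_e)^2\ge c|h|^2$ for $h\in\A$. Then Assumption \ref{asu}(ii)--(v) holds for a sufficiently small fixed $r_0$ and a sufficiently small fixed ball $\Theta$ around $\theta_0$.
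\end{lemma}

The proof is at the end of Appendix \ref{app:proofs}.

\section{Relation to Existing Approaches}\label{app:rel}

Both examples use $K=1$, even $N=T$, $\Theta=[-1,1]$, $\eta^0=0$, a large fixed $R$, and
\[
Y_e=X_e\eta_e+\epsilon_e,\qquad \epsilon_e\ \text{i.i.d. }\mathcal N(0,1),\qquad X_e=(1+\sigma_e/2)^{1/2},\qquad\sigma_e\in\{-1,1\}.
\]
Up to a term free of $\beta$, we have $\ell(\beta)=n^{-1}\sum_e(X_e\epsilon_e\beta_e-X_e^2\beta_e^2/2)$.

\begin{example}[the correction of LMS]\label{ex:LMS}
Let $\sigma_{it}=(-1)^ic_t$, where $c_t=1$ for $t\le T/2$ and $c_t=-1$ otherwise. The row and column sums of $\sigma$ vanish, so $\Psi(\theta,\eta)=\eta+\theta-\bar\eta$ and Assumption \ref{asu} holds. Assumption 1 of LMS also holds, with the estimated effects interior with probability tending to one. We work on that event. Their corrected likelihood is
\[
L=\widehat l+\tfrac12\tr[D_1\widehat{\mathcal S}_\alpha D_1'H^*_\alpha]+\tfrac12\tr[D_2\widehat{\mathcal S}_\gamma D_2'H^*_\gamma].
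\]
Here $D_1=(\mathbb I_{N-1},-\iota)$ and $D_2=(\mathbb I_{T-1},-\iota)$, with $\iota$ a vector of ones. The matrices $H^*_\alpha$ and $H^*_\gamma$ are the diagonal blocks of the inverse Hessian of $\ell$ in $(\alpha_1,\dots,\alpha_{N-1},\gamma_1,\dots,\gamma_{T-1})$. The matrix $\widehat{\mathcal S}_\alpha$ is diagonal with entries $n^{-2}\sum_{|t-t'|\le\tau}\widehat s_{it}\widehat s_{it'}$, where $\widehat s_{it}$ is the fitted cell score minus its time average. The matrix $\widehat{\mathcal S}_\gamma$ is a scaled sum of outer products of demeaned fitted scores. LMS require $\tau\to\infty$ and $\tau/T\to0$.

Since $\sum_eX_e^2h_e=0$ for $h\in\A_0$, neither the estimated effects nor $\widehat l-l$ depend on $\theta$. The Hessian is constant. The demeaned scores are affine in $\theta$, with slope $-\sigma_e/2$. Hence $L-l$ is a quadratic polynomial in $\theta$. For $\tau\le T/2$, the coefficient of $\theta^2$ in $\widehat{\mathcal S}_\alpha$ is $w_\tau\mathbb I_N/(4n^2)$, where
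\[
w_\tau:=\sum_{|t-t'|\le\tau}c_tc_{t'}=T+2\sum_{j=1}^\tau(T-3j)\sim2\tau T .
\]
The $\alpha$-block of the Hessian is $-D_1D_1'/N$, so block inversion gives $-H^*_\alpha\succeq N(D_1D_1')^{-1}$. The second trace has a nonpositive coefficient of $\theta^2$, because $H_\gamma^*$ is negative definite. The leading coefficient of $L-l$ is therefore at most $-w_\tau N(N-1)/(8n^2)\sim-\tau/(4T)$. On $[-1,1]$, a quadratic with leading coefficient $a$ has maximal modulus at least $|a|/2$. Thus
\[
\sqrt{NT}\,\sup_{\theta\in\Theta}|L(\theta)-l(\theta)|\ge(1+o(1))\,\tau/8\to\infty ,
\]
and \eqref{eq:LMS} fails. The responsible term is proportional to $(\theta-\theta_0)^2$, so the example does not contradict the limit distributions that LMS give for estimators and tests.
\end{example}

\begin{example}[regressors with an unrestricted law]\label{ex:feedback}
Suppose that the expectation in \eqref{eq:target} also integrates over $X$, whose law is unknown. Compare the law under which the $\sigma_e$ are independent fair signs with the laws that fix $\sigma$ at one value. The distribution of the data under the first law is a mixture of the distributions under the others.

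Take $\theta=1$. Under the first law $\Psi=1$. Under a degenerate law $\Psi=1+h$, where $h=-H^{-1}\sigma/2$ and $\frac12\Pi_0\preceq H\preceq\frac32\Pi_0$. The two targets differ by
\[
\frac1n\sum_eX_e\epsilon_eh_e+\frac{\sigma'H^{-1}\sigma}{8n}\ \ge\ \OP\Big(\frac{\sqrt d}n\Big)+\frac{|\Pi_0\sigma|^2}{12n}.
\]
Under the mixture, $|\Pi_0\sigma|^2$ has mean $d$ and variance at most $2d$. The difference is therefore at least $(1+\oP(1))/(6\sqrt{NT})$. A statistic with error $\oP((NT)^{-1/2})$ uniformly over these laws would be that close to both targets under the mixture, which is impossible.
\end{example}

\section{Proofs}\label{app:proofs}

We expand $\he$ as a polynomial in the score and in derivatives of the $\ell_e$. The coefficients of the expansion belong to a class of functions that $\B$ preserves, up to negligible errors, while gaining a factor $1/m$. This controls the bias. A count of cumulants then isolates the quadratic term that determines the variance.

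Throughout, $\E=\E_\eta$, $m$ is large, and bounds are uniform in $\eta\in\U$ unless a smaller set is named. An event is \emph{overwhelming} if its complement has probability $O(m^{-M})$ for every $M$. We write $U=\tO(a)$ if $\|U\|_{L^q}=O(m^\epsilon a)$ for all $q<\infty$ and $\epsilon>0$. Such bounds multiply, and by Assumption \ref{asu}(i) they survive a maximum over $O(n)$ variables. We write $g_e$ for an envelope $g_p(w_e)$ of sufficiently high order.

A \emph{local} variable at $e$ is a function of $w_e$ with uniformly bounded moments of each order. Put
\[
\rho((i,t),(i',t')):=1\{i=i'\}(1+|t-t'|)^{-2}.
\]
Then $\|\rho\|_S\le C$. Indices $x,y$ range over the coordinates of a fixed number of arrays, and $\rho$ applies to them through their cells. Functions of $\eta\in\U$ are extended off $\A$ by composition with $\Pi$, so that their partial derivatives are defined.

\subsection{Cumulants}

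We use two standard formulas (Leonov and Shiryaev, 1959). A mixed moment is the sum, over partitions of the factors, of the product of the cumulants of the blocks. A joint cumulant of several products is the same sum, restricted to the partitions that connect all the products.

Let $U(\eta)$ be a polynomial in derivatives of the $\ell_e$, with coefficients and evaluation points smooth in $\eta$. For $h\in\A$,
\begin{equation}\label{eq:diff}
\partial_h\E_\eta U=\E_\eta[\partial_hU+U\,h's(\eta)].
\end{equation}
Indeed, the integrated form along a segment follows from Fubini's theorem and Assumption \ref{asu}(ii). The new integrand is of the same type, so its expectation is continuous, and $\E_\eta U$ is smooth. Taking $U=1$ and $U=z$, and using Assumption \ref{asu}(iv), gives
\begin{equation}\label{eq:info}
\E z=0,\qquad \I=-\Pi\,\E[D(\eta)]\,\Pi\succeq2c\Pi .
\end{equation}
Put $\Xi:=\Pi D(\eta)\Pi+\I$.

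\begin{lemma}\label{lem:cum}
\textup{(a)} For local variables $\zeta_j$ at $e_j$, we have $|\cum(\zeta_1,\dots,\zeta_p)|\le C\prod_{j\ge2}\rho(e_1,e_j)$.

\textup{(b)} Let $\zeta_j=\partial^{\mu_j}\ell_{e_j}(\beta^j_{e_j})$ with $\|\beta^j\|_\infty<7R$. There is a nonnegative matrix $\widetilde\rho$ with $\|\widetilde\rho\|_S\le C$ such that the derivatives in $(\eta,\beta^1,\dots,\beta^p)$ satisfy
\[
|\partial_{y_1}\cdots\partial_{y_r}\cum(\zeta_1,\dots,\zeta_p)|\le C\prod_{j\ge2}\rho(e_1,e_j)\prod_{j\le r}\widetilde\rho(e_1,y_j).
\]

\textup{(c)} For centered local variables $\xi_e$ and constants $a_e$, we have $\|\sum_ea_e\xi_e\|_{L^q}\le C_q|a|$.

\textup{(d)} Viewing $\xi$ as an $N\times T$ matrix, $\|\xi\|/\sqrt n$ is $O(m^{-1/4})$ in every $L^q$. So is $\|\Xi\|$.
\end{lemma}

\begin{proof}
(a) The cumulant vanishes unless all cells belong to one individual. If their dates span $\Delta\ge1$ periods, there is a gap of length at least $\Delta/p$. Replacing the variables after the gap by an independent copy makes the cumulant zero. Davydov's (1968) inequality states that $|\Cov(U,U')|\le12a^{1/2}\|U\|_{L^4}\|U'\|_{L^4}$, where $a$ is the mixing coefficient. So the replacement changes each mixed moment by $O((1+\Delta)^{-q})$, for every $q$. The cumulant is a polynomial in these moments and obeys the same bound.

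(b) By \eqref{eq:diff}, the derivative of a cumulant along $h\in\A$ is the cumulant with the extra argument $h's(\eta)$, plus terms in which an existing argument is differentiated. Thus a derivative in coordinate $y$ of $\eta$ gives a sum over $x$ of $\Pi_{xy}$ times cumulants whose cells include that of $x$. A derivative in coordinate $y$ of $\beta^j$ vanishes unless $y$ belongs to $e_j$. After $r$ such steps, apply the bound $O((1+\Delta)^{-q})$ with $q=2(p+r)$. The claim follows with $\widetilde\rho=\rho+\rho|\Pi|$, where $|\Pi|$ is the matrix of absolute values.

(c) For $p\ge2$, part (a) and the inequality $|a_{e_1}\cdots a_{e_p}|\le\sum_j|a_{e_j}|^p$ bound the $p$th cumulant of the sum by $C\sum_e|a_e|^p\le C|a|^p$. The moment formula gives the claim for even $q$, which suffices.

(d) We have $\|\xi\|^4\le\sum_{i,j}(\sum_t\xi_{it}\xi_{jt})^2$. For $i\ne j$, condition on individual $j$ and use (c). The right side then has $L^q$ norm at most $C(NT^2+N^2T)\le Cn^2/m$.

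For $\Xi$, write $h\in\A$ as $\alpha_i+\gamma_t$ with $\sum_t\gamma_t=0$, absorbing the constant in $\alpha$. Then $|h|^2=T|\alpha|^2+N|\gamma|^2$. Expanding the quadratic form bounds $|h'\Xi h|/|h|^2$ by a finite sum of terms
\[
C\Big(\max_i\Big|\frac1T\sum_t\xi_{it}\Big|+\max_t\Big|\frac1N\sum_i\xi_{it}\Big|+\frac{\|\xi\|}{\sqrt n}\Big),
\]
where $\xi_e$ is a centered entry of $\partial_{vv'}\ell_e(\eta_e)$. The two maxima are $\tO(m^{-1/2})$ by (c).
\end{proof}

\subsection{Dependence on the Parameters}

Let $\Phi$ be a smooth map from a fixed number of arrays to a fixed number of arrays. For $p\ge1$, define the matrix
\[
\mathsf M_p[\Phi](x,y_1):=\sum_{y_2,\dots,y_p}|\partial_{y_1}\cdots\partial_{y_p}\Phi_x|.
\]
Call $\Phi$ \emph{tame} if $\|\Phi\|_\infty$ and each $\|\mathsf M_p[\Phi]\|_S$ are bounded, uniformly over the domain and over $N,T$. A scalar function is tame if the constant array with that value is tame.

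Call a tensor \emph{balanced} if, with any one index fixed, the sum of its absolute values over the other indices is at most $C/n$. Its total absolute sum is then bounded. A scalar function is tame exactly when it is bounded and all its derivative tensors are balanced.

\begin{lemma}\label{lem:tame}
\textup{(a)} Sums, cellwise products and compositions of tame maps are tame. Linear maps with bounded $\|\cdot\|_S$, including $h\mapsto\bar h$, are tame on sets where their values are bounded. If $\Phi$ is tame, so is $(\beta,h)\mapsto\partial\Phi(\beta)h$ for bounded $\|h\|_\infty$.

\textup{(b)} Let $\Phi(\beta,h)$ be tame, and let $h(\beta)$ be a smooth bounded solution of $\Phi=0$ along which $\partial_h\Phi$ is invertible with $\|(\partial_h\Phi)^{-1}\|_S\le C$. Then $h(\cdot)$ is tame.
\end{lemma}

\begin{proof}
In the chain rule for $\partial_{y_1}\cdots\partial_{y_p}(\Phi\circ\Upsilon)$, sum absolute values over $y_2,\dots,y_p$. Each derivative of $\Upsilon$ that does not involve $y_1$ contributes a bounded row sum. Hence, entrywise,
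\[
\mathsf M_p[\Phi\circ\Upsilon]\le C\sum_{j,j'\le p}\mathsf M_j[\Phi]\,\mathsf M_{j'}[\Upsilon].
\]
The norm $\|\cdot\|_S$ is submultiplicative, so compositions are tame. The claims for sums, products and linear maps follow directly. The matrix $\mathsf M_p$ of $\partial\Phi(\beta)h$ is bounded blockwise by $C(\mathsf M_p[\Phi]+\mathsf M_{p+1}[\Phi])$.

For (b), differentiate $\Phi(\beta,h(\beta))=0$ a total of $p$ times. This expresses $\partial_h\Phi$ times the $p$th derivative of $h$ as a sum of chain-rule terms that contain only lower derivatives of $h$. Bound these terms as above, multiply by $(\partial_h\Phi)^{-1}$, and use induction on $p$.
\end{proof}

Part (a) of the next lemma is deterministic. A related bound for scalar effects appears in Fern\'andez-Val and Weidner (2016).

\begin{lemma}\label{lem:inv}
\textup{(a)} Let $\Lambda=\operatorname{diag}\{\Lambda_e\}$ have bounded symmetric blocks, and let $\Pi_*$ be $\Pi$ or $\Pi_0$. If $\Pi_*\Lambda\Pi_*\succeq c\Pi_*$, then $\|(\Pi_*\Lambda\Pi_*)^{-1}\|_S\le C$ for large $m$.

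\textup{(b)} The map $(\eta,\beta)\mapsto\I^{-1}\beta$ is tame for bounded $\|\beta\|_\infty$. Each map $\eta\mapsto\partial_\theta^\nu\Psi(\theta,\eta)$ is tame, uniformly in $\theta\in\Theta^+$.
\end{lemma}

\begin{proof}
(a) Let $\|\beta\|_\infty\le1$ and $h=(\Pi_*\Lambda\Pi_*)^{-1}\beta$. Then $\|h\|_n\le1/c$, and the same bound holds for each term of the orthogonal decomposition $h=\bar h+\alpha+\gamma$. Fix $i$, let $\bar\Lambda_i:=T^{-1}\sum_t\Lambda_{it}$, and define $h^*\in\A_0$ by $h^*_{jt}=(1\{j=i\}-1/N)\alpha_i$. Dividing $h^{*\prime}\Lambda h=h^{*\prime}\beta$ by $T$ gives $\alpha_i'\bar\Lambda_i\alpha_i\le C|\alpha_i|$. Dividing $h^{*\prime}\Lambda h^*\ge c|h^*|^2$ by $T$ gives $\alpha_i'\bar\Lambda_i\alpha_i\ge(c-C/N)|\alpha_i|^2$. Hence $|\alpha_i|\le C$, and in the same way $|\gamma_t|\le C$. This bounds the absolute row sums, and the matrix is symmetric.

(b) By Lemma \ref{lem:cum}(b) with $p=1$, the maps $(\eta,\beta)\mapsto(\E_\eta\partial^\mu\ell_e(\beta_e))_e$ are tame. For the first claim, apply Lemma \ref{lem:tame}(b) to $\I h+(\mathbb I-\Pi)h-\Pi\beta=0$, using \eqref{eq:info} and part (a).

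Next, $\Psi$ is continuous. Indeed, if $(\theta_j,\eta_j)\to(\theta,\eta)$, then $\Psi(\theta,\eta)+\theta_j-\theta$ is eventually feasible at $\theta_j$. So every limit point of $\Psi(\theta_j,\eta_j)$ is the unique maximizer at $(\theta,\eta)$. By the implicit function theorem, $\Psi$ is smooth. Represent $\theta$ as the mean of an array $\vartheta$. Then $h=\Psi-\theta$ solves
\[
-\Pi_0\E_\eta s(\bar\vartheta+\Pi_0h)+(\mathbb I-\Pi_0)h=0 .
\]
The Jacobian in $h$ has inverse $H^{-1}+\mathbb I-\Pi_0$. By part (a) and Lemma \ref{lem:tame}(b), $\Psi$ is tame in $(\vartheta,\eta)$. Derivatives in $\theta$ are derivatives along constant arrays, and they preserve tameness by Lemma \ref{lem:tame}(a).
\end{proof}

From now on we allow derivatives in the functional: $\lambda(L)=\sum_jc_j\partial^{\nu_j}_\theta L(\theta_j)$. All bounds are uniform in the points $\theta_j\in\Theta^+$. Put
\[
F(\eta):=\lambda(l(\cdot\,;\eta)),\qquad u:=n\,\partial_\eta F,\qquad v:=(z',u')',\qquad \Sigma:=\E[vv'].
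\]
Differentiating $\Pi_0\E_\eta s(\Psi)=0$ with \eqref{eq:diff} gives $\partial_{\eta'}\Psi=H^{-1}G$. So $u$ agrees with \eqref{eq:u} when all $\nu_j=0$. Define $\J$, $\K$ and $V_\lambda$ from $u$ as before.

Let $\omega$ stack finitely many arrays $(\partial^\mu\ell_e(\beta_e))_e$, with $\beta=\eta$ or $\beta=\Psi(\theta_j,\eta)$, including as many as are needed. By the chain rule and Lemma \ref{lem:inv},
\begin{equation}\label{eq:F}
F(\eta)=\frac1n\sum_e\sum_{j,\mu}a^{j\mu}_e(\eta)\,\partial^\mu\ell_e(\Psi_e(\theta_j,\eta)),
\end{equation}
where the inner sum is finite and the nonrandom maps $a^{j\mu}$ are tame.

\begin{lemma}\label{lem:u}
\textup{(a)} $\E u=0$ and $\E\partial_{\eta'}u=-\J$. In particular, $\J$ is symmetric.

\textup{(b)} $v=W(\omega-\E\omega)$ for a nonrandom matrix $W$ with $\|W\|_S\le C$ and entries $O(1/m)$.

\textup{(c)} $\|\Sigma\|_S\le C$ and $\|\Sigma(\eta)-\Sigma(\eta^0)\|\le C\|\eta-\eta^0\|_\infty$.

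\textup{(d)} With $\Xi_F:=\partial_{\eta'}u+\J$, both $\|\Xi\|_F$ and $\|\Xi_F\|_F$ are $O(\sqrt n/m)$ in every $L^q$.
\end{lemma}

\begin{proof}
(a) For every $\theta$, the function $\eta^*\mapsto\E_\eta\ell(\Psi(\theta,\eta^*))$ is maximal at $\eta^*=\eta$. Its gradient there is zero for all $\theta$, and applying $\lambda$ gives $\E u=0$. Differentiating this identity with \eqref{eq:diff} gives the second claim.

(b) Differentiating \eqref{eq:F} gives $u=W_1\omega$. The entries of $W_1$ are finite sums of terms $\partial_xa_e$ and $a_e\partial_x\Psi_e$, so $\|W_1\|_S\le C$. These maps depend on $\eta$ only through $\Pi\eta$, so $W_1=\Pi W_1$ and its entries are $O(1/m)$. The same properties hold for $z=\Pi s(\eta)$. Finally, $\E v=0$.

(c) We have $\Sigma=W\Var(\omega)W'$. Consider a derivative along $h\in\A$ with $\|h\|_\infty\le1$. By tameness, the derivative of $W$ has bounded $\|\cdot\|_S$. By Lemma \ref{lem:cum}(a,b), the matrix $\Var(\omega)$ and its derivative are bounded entrywise by $C\rho$. Both claims follow.

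(d) Differentiating \eqref{eq:F} twice gives $\Xi_F=\sum_xA_x(\omega_x-\E\omega_x)$. Here $A_x=\Pi A_x\Pi$, and the entries of each $A_x$ have a bounded absolute sum. Every column of $\Pi$ has squared length $\Pi_{yy}\le C/m$, so $\|A_x\|_F\le C/m$. Apply Lemma \ref{lem:cum}(c) to each entry of $\Xi_F$ and use Minkowski's inequality. For $q\ge2$, the squared $L^q$ norm of $\|\Xi_F\|_F$ is at most $C\sum_x\|A_x\|_F^2\le Cn/m^2$. The matrix $\Xi$ has the same form.
\end{proof}

The matrices $\I,\J,\K$ have rank at most $d+K$. Therefore \eqref{eq:info} and part (c) give
\begin{equation}\label{eq:Vlip}
V_\lambda(\eta)=O(d),\qquad |V_\lambda(\eta)-V_\lambda(\eta^0)|\le Cd\,\|\eta-\eta^0\|_\infty .
\end{equation}

\subsection{Polynomials in the Score}

An \emph{admissible polynomial} is a scalar or array-valued map $P(\eta,z,\omega)$ with three properties. It is a polynomial of bounded degree in the formal arguments $(z,\omega)$. It is tame for $\eta\in\U$ and bounded $(z,\omega)$. It vanishes at $z=0$. We evaluate it at the random $z$ and $\omega$ defined above.

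The coefficients of $P$ are multiples of its derivatives at $(z,\omega)=0$. So the coefficients of each component have a bounded absolute sum. Since $\|z\|_\infty=\tO(m^{-1/2})$ by Lemma \ref{lem:cum}(c), and $\|\omega\|_\infty=\tO(1)$,
\begin{equation}\label{eq:Psmall}
\|P\|_\infty=\tO(m^{-1/2}).
\end{equation}
If $P$ is scalar, its coefficient tensors are balanced. So are their derivatives in $\eta$, with the differentiation indices included.

\begin{lemma}\label{lem:mean}
If $P$ is a scalar admissible polynomial, then $\eta\mapsto m\,\E_\eta P$ is tame.
\end{lemma}

\begin{proof}
Keep one factor $z$ in each monomial, and expand the others as $\Pi s(\eta)$. This preserves balancedness, because $\|\Pi\|_S\le C$. It suffices to treat
\[
\sum_{\mathbf x}a_{\mathbf x}(\eta)\,z_{x_0}\,\omega_{x_1}\cdots\omega_{x_p},\qquad\mathbf x=(x_0,\dots,x_p).
\]
Expand the moment $\mu_{\mathbf x}:=\E[z_{x_0}\omega_{x_1}\cdots\omega_{x_p}]$ in cumulants. Partitions in which $z_{x_0}$ stands alone contribute zero, and we delete them. In what remains, write $z_{x_0}=\sum_y\Pi_{x_0y}s_y$. Temporarily treat the evaluation points of all local variables as free arrays.

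Every block now contains some $\omega_{x_j}$, which we use as the first argument in Lemma \ref{lem:cum}(b). The block containing $z_{x_0}$ yields the factor $\sum_y|\Pi_{x_0y}|\rho(x_j,y)\le C/m$. Hence, for $r\ge0$,
\[
m\,|\partial_{y_1}\cdots\partial_{y_r}\mu_{\mathbf x}|\le C\prod_{j'\le r}\ \sum_{j=1}^p\widetilde\rho(x_j,y_{j'}).
\]
In particular, $m\sum_{\mathbf x}a_{\mathbf x}\mu_{\mathbf x}$ is bounded.

Differentiate this sum by Leibniz's rule, fix one differentiation index $y$, and sum absolute values over all other indices. If $y$ falls on $a_{\mathbf x}$, the derivatives of $m\mu_{\mathbf x}$ sum to at most $C$, and balancedness gives $C/n$. If $y$ falls on $\mu_{\mathbf x}$, these derivatives sum to at most $C\sum_j\widetilde\rho(x_j,y)$. Summing the derivatives of $a_{\mathbf x}$ with $x_j$ fixed, and then summing over $x_j$, again gives $C/n$. So the sum is tame in $\eta$ and the free arrays. Substituting the tame evaluation points completes the proof.
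\end{proof}

\begin{lemma}\label{lem:var}
Let $P$ be a scalar polynomial of bounded degree in $(v,\omega)$ with balanced nonrandom coefficients.

\textup{(a)} $\Var P\le C/n$.

\textup{(b)} Suppose that every monomial has at least two factors from $v$. Write the part with exactly two as $n^{-1}v'Q(\omega)v$, with $Q$ symmetric. Then
\[
\E P=\frac1n\E\tr[Q\Sigma]+O\Big(\frac1{m^2}\Big),\qquad \Var P=\frac2{n^2}\E\tr[Q\Sigma Q\Sigma]+O\Big(\frac1{nm^2}\Big).
\]
\end{lemma}

\begin{proof}
Consider a block of factors, and choose one of them as its \emph{anchor}. Expand the $v$-factors by Lemma \ref{lem:u}(b), and apply Lemma \ref{lem:cum}(a) with the anchor first. An anchor from $v$ contributes a bounded row sum of $W$. Every other $v$-factor contributes $\sum_y|W_{xy}|\rho(e,y)\le C/m$. So the cumulant is $O(m^{-a})$, where $a$ counts the $v$-factors other than the anchor.

We may also choose two anchors, with indices $x$ and $x'$. The cumulant is then at most $Cm^{-a}\rho^*(x,x')$, where $a$ excludes both anchors. Here $\rho^*$ is $\rho$, multiplied by the absolute value of $W$ on each side whose anchor comes from $v$. In every case $\sum_{x,x'}\rho^*(x,x')\le Cn$.

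The covariance of two monomials is a sum over partitions that have a block meeting both. Distinguish one such block, and give it one anchor in each monomial. Give every other block one anchor. Always choose a factor from $\omega$ if one is available. Now sum against the two coefficient tensors, first with the two distinguished indices fixed. A partition contributes
\[
O(n^{-2}\cdot n\cdot m^{-a})=O(n^{-1}m^{-a}),
\]
where $a$ is the total number of $v$-factors that are not anchors. This proves (a).

For (b), let $p\ge4$ be the number of $v$-factors in the two monomials. Let $p_0\le2$ of them be anchors of the distinguished block. Any other block with an anchor from $v$ consists only of $v$-factors. It has at least two of them, or else it contributes zero. Hence $a\ge(p-p_0)/2$.

It follows that $a\ge2$, except when $p=4$ and the four $v$-factors form two blocks of their own, each pairing the two monomials. There are two such pairings, and the $\omega$-factors may then be partitioned in any way. These terms sum to $2n^{-2}\E\tr[Q\Sigma Q\Sigma]$.

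For the mean, use one anchor per block. A partition contributes $O(m^{-a})$. Again $a\ge2$, unless the monomial has exactly two $v$-factors and they form a block. These terms sum to $n^{-1}\E\tr[Q\Sigma]$.
\end{proof}

\subsection{Stochastic Expansions}

\begin{lemma}\label{lem:mle}
For every $M$ there is an admissible polynomial $\delta$ with values in $\A$ such that $\|\he-\eta-\delta\|_\infty=\tO(m^{-M})$. Its part linear in $z$ is $\Gamma z$, where $\Gamma=\sum_{j=0}^{p-1}(\I^{-1}\Xi)^j\I^{-1}$ for some fixed $p$. In particular, $\|\he-\eta\|_\infty=\tO(m^{-1/2})$, and $\mathcal E_\eta$ is overwhelming.
\end{lemma}

\begin{proof}
\emph{Step 1: uniform convergence.} Fix $\epsilon'>0$. By Lemma \ref{lem:cum}(c), with overwhelming probability all individual and time averages of $g_e^2$ are at most $C$. A finite net in $a$ and the Lipschitz bound $Cg_e$ then show that, with overwhelming probability,
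\begin{equation}\label{eq:rows}
\max_i\sup_{|a|\le4R}\Big|\frac1T\sum_t(\ell_{it}-\E\ell_{it})(\eta_{it}+a)\Big|\le\epsilon',
\end{equation}
and likewise with $i$ and $t$ interchanged.

For $\beta\in\mathcal H$, write $\beta_{it}-\eta_{it}=\alpha_i+\gamma_t$ with $|\alpha_i|\le2R$ and $|\gamma_t|\le4R$. Round $\alpha_i$ and $\gamma_t$ to finite $\epsilon'$-nets of these balls. This changes $(\ell-\E\ell)(\beta)$ by at most $C\epsilon'$. The rounded value is a sum over pairs $(a,a')$ of net points. Each term is $n^{-1}$ times the sum of $\xi_e=(\ell_e-\E\ell_e)(\eta_e+a+a')$ over a product set of cells, and so is at most $\|\xi\|/\sqrt n$ in modulus. By Lemma \ref{lem:cum}(d), $\sup_{\mathcal H}|\ell-\E\ell|\le C\epsilon'$ with overwhelming probability. Assumption \ref{asu}(iv) then gives $\|\he-\eta\|_n^2\le C\epsilon'$.

\emph{Step 2: consistency of every effect.} Fix $0<\epsilon\le r_0/3$, and take $\epsilon'$ small relative to $\epsilon$. Decompose $\Delta:=\he-\eta$ orthogonally as $\bar\Delta+\alpha_i+\gamma_t$. Replace by zero every $\alpha_i$ with $|\alpha_i|>\epsilon$. By the Cauchy--Schwarz inequality, the average log-likelihood of each affected individual rises by at least
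\[
\frac1T\sum_t\{\ell_{it}(\eta_{it})-\ell_{it}(\eta_{it}+\alpha_i)\}-C\|\Delta\|_n\ \ge\ c\epsilon^2-2\epsilon'-C\sqrt{\epsilon'}>0 .
\]
Here we used \eqref{eq:rows}, and Assumption \ref{asu}(iv) for an array that differs from $\eta$ in one individual only. Next replace by zero every $\gamma_t$ with $|\gamma_t|>\epsilon$. The same bound applies to each affected period. The final array is within $3\epsilon$ of $\eta$, so it lies in $\mathcal H$. Since $\he$ is a maximizer, no replacement can have occurred. Thus $\|\Delta\|_\infty\le3\epsilon$ and $\Pi s(\he)=0$ with overwhelming probability.

\emph{Step 3: local concavity.} Let $h\in\A$ and $\|\beta-\eta\|_\infty\le3\epsilon$. Since the individual and time averages of $g_e$ are bounded,
\[
|h'\{D(\beta)-D(\eta)\}h|\le C\epsilon\sum_eg_e|h_e|^2\le C\epsilon|h|^2 .
\]
Take $\epsilon$ small. By \eqref{eq:info} and Lemma \ref{lem:cum}(d), $-h'D(\beta)h\ge c|h|^2$ for all such $h$ and $\beta$, with overwhelming probability. Hence, for $\beta\in\A$ in this ball,
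\begin{equation}\label{eq:concave}
c\|\he-\beta\|_n\le\|\Pi s(\beta)\|_n .
\end{equation}

\emph{Step 4: iteration.} On $\A$, the Taylor polynomial of degree $p$ of $h\mapsto\Pi s(\eta+h)$ is
\[
\mathsf T(h)=z-\I h+\Xi h+\mathsf N(h),
\]
where $\mathsf N$ collects the terms of degree at least two. Define $\delta_0=0$ and
\[
\delta_{j+1}:=\delta_j+\I^{-1}\mathsf T(\delta_j)=\I^{-1}\{z+\Xi\delta_j+\mathsf N(\delta_j)\}.
\]
By Lemmas \ref{lem:tame} and \ref{lem:inv}, each $\delta_j$ is admissible. So $\|\delta_j\|_\infty=\tO(m^{-1/2})$ by \eqref{eq:Psmall}. The map $\mathsf N$ is a cellwise polynomial followed by $\Pi$, and therefore
\[
\|\delta_{j+1}-\delta_j\|_n\le C\{\|\Xi\|+\tO(m^{-1/2})\}\,\|\delta_j-\delta_{j-1}\|_n .
\]
Thus $\|\mathsf T(\delta_p)\|_n\le C\|\delta_{p+1}-\delta_p\|_n=\tO(m^{-p/4})$.

On the overwhelming event $\|\delta_p\|_\infty\le3\epsilon$, the Taylor remainder at $\delta_p$ is $\tO(m^{-(p+1)/2})$. By \eqref{eq:concave}, $\|\he-\eta-\delta_p\|_\infty=\tO(\sqrt n\,m^{-p/4})$. The exceptional events do not affect this bound, because $\he$ is bounded and \eqref{eq:Psmall} holds. Take $p\ge4M+2a_0$ and $\delta=\delta_p$. The form of the linear part follows from the recursion.
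\end{proof}

The leading term of $F(\he)-F(\eta)$ is the quadratic form
\[
P_0:=\frac1n\Big(u'\I^{-1}z-\frac12z'\I^{-1}\J\I^{-1}z\Big).
\]

\begin{lemma}\label{lem:plug}
Fix $M$, and let $\varphi$ be a tame scalar function on $\U$.

\textup{(a)} There are scalar admissible polynomials $P_\varphi$ and $P_F$ such that, uniformly on each $\U_r$ with $r<r_0$,
\[
\{\varphi(\he)-\varphi(\eta)\}1_{\mathcal E_\eta}=P_\varphi+\tO(m^{-M}),\qquad\{F(\he)-F(\eta)\}1_{\mathcal E_\eta}=P_F+\tO(m^{-M}).
\]

\textup{(b)} $\E(P_F-P_0)=O(m^{-2})$ and $\Var(P_F-P_0)=O(n^{-1}m^{-2})$.

\textup{(c)} $\E(nP_0)=\frac12\tr[\I^{-1}\J]$ and $\Var(nP_0)=V_\lambda+O(d/m)$. Every cumulant of $nP_0$ is $O(d)$.
\end{lemma}

\begin{proof}
(a) On $\mathcal E_\eta$, the segment from $\eta$ to $\he$ lies in $\U$. Expand $\varphi$ and $F$ around $\eta$ to a degree $p\ge\max(2M,2)$. By tameness and \eqref{eq:F}, their derivative tensors have absolute sums at most $C(1+\max_eg_e)$. The remainders are therefore $\tO(m^{-M})$ by Lemma \ref{lem:mle}. Replacing $\he-\eta$ by $\delta$, and then dropping the indicator, costs $\tO(m^{-M})$. The resulting polynomials are admissible by Lemma \ref{lem:tame}(a).

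(b) The first-order term of $P_F$ is $n^{-1}u'\delta$. Treat $u$ in this term as a formal argument. Then $P_F$ has balanced coefficients, and each of its monomials has at least two $v$-factors. The same holds for $P_0$, since $\|\I^{-1}\|_S$ and $\|\J\|_S$ are bounded. The part of $P_F$ with exactly two $v$-factors is
\[
\frac1n\Big\{u'\Gamma z+\frac12z'\Gamma(\Xi_F-\J)\Gamma z\Big\}.
\]
This reduces to $P_0$ when $\Xi=\Xi_F=0$.

Apply Lemma \ref{lem:var}(b) to $P_F-P_0$. The blocks of its matrix $Q$ are finite sums of products. Each product consists of nonrandom matrices of bounded norm and at least one factor $\Xi$ or $\Xi_F$, with $\Xi_F$ occurring at most once. Bound one random factor in Frobenius norm, choosing $\Xi_F$ if it is present, and bound the rest in spectral norm. Lemmas \ref{lem:cum}(d) and \ref{lem:u}(d) give $\E\|Q\|_F^2\le Cn/m^2$, which yields the variance bound.

In $\E\tr[Q\Sigma]$, products with one random factor have mean zero. In the others, bound two random factors in Frobenius norm, again including $\Xi_F$ if it is present. This gives $|\E\tr[Q\Sigma]|\le Cn/m^2$, which yields the bound on the mean.

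(c) Write $nP_0=v'Q_0v$ with $Q_0$ symmetric. Direct multiplication gives
\[
2Q_0\Sigma=\begin{pmatrix}0&\I^{-1}\K-(\I^{-1}\J)^2\\ \Pi&\I^{-1}\J\end{pmatrix}.
\]
So $\tr[Q_0\Sigma]=\frac12\tr[\I^{-1}\J]$ and $2\tr[(Q_0\Sigma)^2]=V_\lambda$. Lemma \ref{lem:var}(b) gives the variance.

Next, $nP_0=\xi'A\xi$, where $\xi=\omega-\E\omega$ and $A=W'Q_0W$. The matrix $A$ has bounded $\|\cdot\|_S$ and entries $O(1/m)$. The $p$th cumulant is a sum over connecting partitions of $2p$ factors, with no singletons. Regard the blocks as vertices and the $p$ copies of $A$ as edges. This graph is connected and has at most $p$ vertices, so at least one edge lies outside a spanning tree. Bound the edges outside the tree by $C/m$. Then sum from the leaves to the root, using $\|A\|_S\le C$ and Lemma \ref{lem:cum}(a). The root contributes $O(n)$, so the total is $O(n/m)=O(d)$.
\end{proof}

\subsection{Proofs of the Main Results}

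\begin{proof}[Proof of Theorems \ref{thm:rate} and \ref{thm:risk}]
The event $\mathcal E_\eta$ does not involve $\theta$. On each $\U_r$ with $r<r_0$, dominated convergence therefore shows that $\B^jb$ is smooth in $\theta$, and that $\lambda$ commutes with the expectations defining it. Write $b_\lambda$ and $B_{k,\lambda}$ for the images of $b$ and $B_k$ under $\lambda$.

We claim that, for all $j\ge0$ and $M$, there is a tame scalar function $\varphi_j$ such that
\begin{equation}\label{eq:iter}
\B^jb_\lambda=m^{-j-1}\varphi_j+O(m^{-M})\qquad\text{on each }\U_r,\ r<r_0 .
\end{equation}
For $j=0$, take $\varphi_0=m\E_\eta P_F$ and use Lemmas \ref{lem:plug}(a) and \ref{lem:mean}. For the induction step, take $\varphi_{j+1}=m\E_\eta P_{\varphi_j}$. The operator $\B$ maps a function that is $O(m^{-M})$ on $\U_{r'}$ to one that is $O(m^{-M})$ on $\U_r$ for $r<r'$, because $r_n\to0$. This proves \eqref{eq:iter}. In particular, $B_{k,\lambda}=m^{-1}\varphi+O(m^{-M})$ for a tame $\varphi$. So the convention following \eqref{eq:Lk} is inactive on $\mathcal E_\eta$.

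Let $\eta\in\U_{r_0/2}$, and put $\Delta:=\{\lambda(L_k)-F(\eta)\}1_{\mathcal E_\eta}$. Then
\[
\Delta=\{F(\he)-F(\eta)\}1_{\mathcal E_\eta}-\{B_{k,\lambda}(\he)-B_{k,\lambda}(\eta)\}1_{\mathcal E_\eta}-B_{k,\lambda}(\eta)1_{\mathcal E_\eta}.
\]
Take $M$ large. The sum defining $B_k$ telescopes, so
\[
\E\Delta=b_\lambda-\B B_{k,\lambda}-B_{k,\lambda}+O(m^{-M})=(-\B)^kb_\lambda+O(m^{-M})=O(m^{-k-1}).
\]
By Lemma \ref{lem:plug}(a), $\Delta=P_F-m^{-1}P_\varphi-B_{k,\lambda}(\eta)+\tO(m^{-M})$. Lemmas \ref{lem:plug}(b) and \ref{lem:var}(a) give $\Var(\Delta-P_0)=O(n^{-1}m^{-2})$. Since $\sqrt d/n\asymp(nm)^{-1/2}$, we obtain
\begin{equation}\label{eq:key}
\|\Delta-(P_0-\E P_0)\|_{L^2}\le C\Big(\frac{\sqrt d}{n\sqrt m}+\frac1{m^{k+1}}\Big).
\end{equation}

For evaluation at a single $\theta$, we have $\J=G'H^{-1}G$. So the correction in \eqref{eq:closed} is $\tr[\I^{-1}\J]/(2n)$, and $\J$ is linear in $\lambda$. By Lemma \ref{lem:plug}, $b_\lambda=\tr[\I^{-1}\J]/(2n)+O(m^{-2})$ on each $\U_r$ with $r<r_0$. Thus $\lambda(L^{\rm c}-L_1)=O(m^{-2})$ on $\mathcal E_\eta$, and \eqref{eq:key} holds for $L^{\rm c}$ with $k=1$.

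By \eqref{eq:key}, \eqref{eq:Vlip} and Lemma \ref{lem:plug}(c), $\|\Delta\|_{L^2}\le C(\sqrt d/n+m^{-k-1})$. This applies to each derivative at each point of $\Theta^+$. Cover $\Theta$ by finitely many closed cubes in $\Theta^+$. On a cube, Sobolev's inequality states that $\sup|U|^2\le C\sum_{|\mu|\le K}\int|\partial^\mu U|^2$ for smooth $U$. Apply it to $U=\partial^\nu(L_k-l)1_{\mathcal E_{\eta^0}}$ and take expectations. This proves Theorem \ref{thm:rate}, because $m^{-k-1}=O(\sqrt d/n)$ exactly when $\max(N,T)=O(m^{2k})$.

In Theorem \ref{thm:risk}, the functional involves no derivatives. The error is then always at most $C(1+n^{-1}\sum_eg_e)$, so the complement of $\mathcal E_\eta$ contributes $O(m^{-M})$ to its $L^2$ norm. The right side of \eqref{eq:key} is now $o(\sqrt d/n)$, and Lemma \ref{lem:plug}(c) gives the risk. If $V_\lambda\ge cd$, the cumulants of order $p\ge3$ of $nP_0/\sqrt{V_\lambda}$ are $O(d^{1-p/2})$. This gives the normal limit.

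Finally, at $(\theta_0,\eta^0)$ we have $\Psi=\eta^0$, $H=\Pi_0\I\Pi_0$ and $G=\Pi_0\I$. So $u=\I H^{-1}z$ and $\J=\K=\I H^{-1}\I$. The matrix $\I^{-1}\J=H^{-1}\I$ is idempotent with trace $d$, and hence $V_\lambda=d/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound and its attainment follow from Theorem \ref{thm:risk} and \eqref{eq:Vlip}. For the lower bound, a subscript $0$ on $\I$ or $\J$ denotes evaluation at $\eta^0$. Put $V:=V_\lambda(\eta^0)$ and $V_1:=\tr[(\I_0^{-1}\J_0)^2]$.

Let $\phi$ collect the $O(d)$ coordinates, in orthonormal bases, of a point of $\mathbb R^K\times\mathcal S_\alpha^N\times\mathcal S_\gamma^T$. Let $\mathsf A\phi\in\A$ be the array obtained by adding its constant, individual and time components. Let $\mathsf R$ map an array in $\A$ to its mean and its centered effects, so that $\mathsf A\mathsf R$ is the identity on $\A$. Give the coordinates of $\phi$ independent priors with density
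\[
\pi(x)\propto(1-16Kx^2/\varepsilon_n^2)_+^4,
\]
and put $\eta=\eta^0+\mathsf A\phi\in\U_{\varepsilon_n}$. Let $p$ be the joint density of $\phi$ and the data. Until the Bayes risk is bounded, $\E$ refers to this density. Define
\[
h:=\I_0^{-1}\big(u-\tfrac12\J_0\I_0^{-1}z\big),\qquad a:=\mathsf Rh,\qquad Z:=-p^{-1}\operatorname{div}_\phi(pa),
\]
with $u$ and $z$ evaluated at $\eta$.

We integrate by parts in $\phi$ for fixed data. The prior vanishes to fourth order at the boundary, so there are no boundary terms. This gives
\[
\E[Z\mid\text{data}]=0,\qquad\E[nFZ]=\E[u'h],\qquad \E Z^2=\E[a'\partial_\phi Z].
\]
Substitute $Z=-\operatorname{div}a-a'\partial_\phi\log p$ in the last expression, and integrate the term containing $\partial_\phi\log p$ by parts once more. The second derivatives of $a$ cancel, which leaves the classical identity
\[
\E Z^2=\E\tr[(\partial_{\phi'}a)^2]-\E[a'(\partial_{\phi\phi'}\log p)a].
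\]
Since $\mathsf A\mathsf R$ is the identity on $\A$, this reads
\begin{equation}\label{eq:Z}
\E Z^2=\E\tr[(\partial_{\eta'}h)^2]+\E[h'(\I-\Xi)h]-\sum_j\E[a_j^2(\log\pi)''(\phi_j)].
\end{equation}

We evaluate these terms in turn. Given $\phi$, each coordinate of $h$ and of $a$ is $O(m^{-1/2})$ in every $L^q$, by Lemmas \ref{lem:cum}(c), \ref{lem:inv}(a) and \ref{lem:u}(b,c). The last sum in \eqref{eq:Z} is therefore $O(d/(m\varepsilon_n^2))=o(d)$. Also $\E|h'\Xi h|=O(m^{-1/4}d)$ by Lemma \ref{lem:cum}(d). By Lemma \ref{lem:u}(c),
\[
\E[u'h]=V+O(\varepsilon_nd),\qquad\E[h'\I h]=V-\tfrac14V_1+O(\varepsilon_nd).
\]
Finally,
\[
\partial_{\eta'}h=\I_0^{-1}(\Xi_F-\J)+\tfrac12\I_0^{-1}\J_0\I_0^{-1}(\I-\Xi).
\]
By Lemma \ref{lem:u}(c,d), this differs from $-\frac12\I_0^{-1}\J_0$ by a matrix whose expected squared Frobenius norm is $O(\varepsilon_n^2d+d/m)$. So the first term in \eqref{eq:Z} is $\frac14V_1+o(d)$, and $\E Z^2=V+o(d)$.

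For any statistic $\widehat F$ with finite Bayes risk, $\E[\widehat FZ]=0$. Hence
\[
n^2\E(F-\widehat F)^2\ge2\E[n(F-\widehat F)Z]-\E Z^2=V+o(d),
\]
where the $o(d)$ term does not depend on $\widehat F$. The maximal risk is at least the Bayes risk, so the lower bound follows.

For the last claim, take $\lambda(L)=L(\theta_0)$ and $k$ large, and put $U:=n\{L_k(\theta_0)-F(\eta)\}/\sqrt d$. Along every sequence $\eta\in\U_{\varepsilon_n}$, we have $\E_\eta U^2\to\frac12$, and $U$ converges in distribution to $\mathcal N(0,\frac12)$. Suppose that $U^*:=n\{\widehat F-F(\eta)\}/\sqrt d$ tends to zero in probability, uniformly over $\U_{\varepsilon_n}$. Project $\widehat F$ onto the interval with center $L_k(\theta_0)$ and radius $\sqrt d/n$. The normalized error of the resulting statistic is at most $(|U|-1)_++\min(|U^*|,2)$ in modulus. Since $(|U|-1)_+^2\le U^2-\min(U^2,1)$, its maximal normalized risk has limit superior below $\frac12$. This contradicts the lower bound.
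\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take $\eta=\eta^0$. By \eqref{eq:F}, Lemma \ref{lem:cum}(c) and Sobolev's inequality, $l-\E l$ and each of its derivatives are $\OP(n^{-1/2})$ uniformly on $\Theta$. The derivatives of $\E l$ are bounded. Assumption \ref{asu}(iv) gives
\[
\E l(\theta_0)-\E l(\theta)\ge c\|\Psi(\theta,\eta^0)-\eta^0\|_n^2\ge c|\theta-\theta_0|^2 .
\]
Hence $\Omega\succeq2c\mathbb I_K$. By Theorem \ref{thm:rate}, the estimators $\widetilde\theta$ and $\widehat\theta_k$, and the restricted maximizer of $L_k$, are consistent. The Hessians of $l$ and $L_k$ equal $-\Omega+\oP(1)$ uniformly on shrinking neighborhoods of $\theta_0$. Expanding $\partial_\theta L_k(\widehat\theta_k)=0$ around $\widetilde\theta$ and using Theorem \ref{thm:rate} gives the first claim.

Let $\dot\Psi:=\partial_{\theta'}\Psi(\theta_0,\eta^0)$, which has bounded entries. Then $\sqrt n\,\partial_\theta l(\theta_0)=n^{-1/2}\dot\Psi'z$. By \eqref{eq:info}, this vector has mean zero and variance $n^{-1}\dot\Psi'\I\dot\Psi=\Omega$. By Lemma \ref{lem:cum}(a), its cumulants of order $p\ge3$ are $O(n^{1-p/2})$. The rate in Theorem \ref{thm:rate} is $o(n^{-1/2})$ under the stated condition. Therefore
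\[
S:=\sqrt n\,\Omega^{-1/2}\partial_\theta L_k(\theta_0)\overset{\mathbb D}{\longrightarrow}\mathcal N(0,\mathbb I_K),\qquad\sqrt n\,\Omega^{1/2}(\widehat\theta_k-\theta_0)=S+\oP(1).
\]

Let $J$ be the Jacobian of the restrictions at $\theta_0$, and let $\Pi_J$ be the orthogonal projection onto the range of $\Omega^{-1/2}J'$. The first-order conditions of the restricted maximizer $\widehat\theta_{\rm res}$ give $\sqrt n\,\Omega^{1/2}(\widehat\theta_{\rm res}-\theta_0)=(\mathbb I_K-\Pi_J)S+\oP(1)$. Substituting the two expansions shows that each of the three statistics equals $S'\Pi_JS+\oP(1)$. The matrix $\Pi_J$ has rank $K_0$, which gives the $\chi^2(K_0)$ limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:binary}]
The derivatives of $\ell_e$ are bounded on bounded sets, which gives (ii). For $\|\eta\|_\infty\le R$, the transition probabilities of the two-state chain $Y_{it}$ are bounded away from zero. The chain therefore mixes geometrically, which gives (iii).

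The same bound shows that $\E_\eta(X_e'h_e)^2\ge c\,\E_{\eta^0}(X_e'h_e)^2$. Also, $-\partial_{vv'}\ell_e(v)\succeq cX_eX_e'$ for $|v|\le7R$. So $\E_\eta\ell$ is uniformly strongly concave on $\{\beta\in\A:\|\beta\|_\infty\le7R\}$, with maximum at $\eta$. This gives (iv), and the uniqueness and the Hessian bound in (v).

It remains to show that $\Psi$ is interior. Move the first argument of $\Psi$ linearly from $\bar\eta$, where $\Psi=\eta$, to $\theta$. While $\|\Psi\|_\infty<R$, the implicit function theorem continues the solution of the first-order condition with velocity $\{\mathbb I+H^{-1}\E_\eta D(\Psi)\}(\theta-\bar\eta)$. By concavity, this solution is the maximizer. By Lemma \ref{lem:inv}(a), the velocity has sup norm at most $C|\theta-\bar\eta|$, where $C$ does not depend on $r_0$. If $r_0$ and $\Theta^+$ are small, the path never reaches the boundary.
\end{proof}

\section*{References}
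\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Arellano, M. and J. Hahn (2016). A likelihood-based approximate solution to the incidental parameter problem in dynamic nonlinear models with multiple effects. \emph{Global Economic Review} 45, 251--274.
\item Bester, C. A. and C. Hansen (2009). A penalty function approach to bias reduction in nonlinear panel models with fixed effects. \emph{Journal of Business \& Economic Statistics} 27, 131--148.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory of Probability and Its Applications} 13, 691--696.
\item Dhaene, G. and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Review of Economic Studies} 82, 991--1030.
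\item Dhaene, G. and Y. Sun (2021). Second-order corrected likelihood for nonlinear panel models with fixed effects. \emph{Journal of Econometrics} 220, 227--252.
\item Fern\'andez-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics} 192, 291--312.
\item Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hahn, J., Z. Liao, K. Menzel and Q. Vuong (2026). Model selection in panel data models: a generalization of the Vuong test. arXiv:2601.22354.
\item Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.
\item Higgins, A. (2026). Jackknife inference for fixed effects models. arXiv:2602.21903.
\item Jochmans, K. and T. Otsu (2019). Likelihood corrections for two-way models. \emph{Annals of Economics and Statistics} 134, 227--242.
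\item Johnstone, I. (1988). On inadmissibility of some unbiased estimates of loss. In \emph{Statistical Decision Theory and Related Topics IV}, Vol.~1, 361--379. Springer.
\item Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Annals of Statistics} 50, 2386--2415.
\item Leng, X., J. Mao and Y. Sun (2023). Debiased inference for dynamic nonlinear panels with multi-dimensional heterogeneities. arXiv:2305.03134, revised version with this title.
\item Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. \emph{Theory of Probability and Its Applications} 4, 319--329.
\item Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.
\item Pace, L. and A. Salvan (2006). Adjustments of the profile likelihood from a new perspective. \emph{Journal of Statistical Planning and Inference} 136, 3554--3564.
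\item Severini, T. A. (1998). Likelihood functions for inference in the presence of a nuisance parameter. \emph{Biometrika} 85, 507--522.
\item Severini, T. A. and W. H. Wong (1992). Profile likelihood and conditionally parametric models. \emph{Annals of Statistics} 20, 1768--1802.
\item Yan, Z., Z. Zhang, M. Chen, J. Li and I. Fern\'andez-Val (2026). Robust priors in nonlinear panel models with individual and time effects. arXiv:2604.03663.
\end{list}

\end{document}
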